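# The Many-to-one Assignment Game with Multi-unit Demands: Universality of Stable Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a many-to-one assignment market each seller owns one indivisible unit, and each buyer wants at most a fixed number of units, which he values additively. If all demands equal one, the associated TU-game is known to have a von Neumann–Morgenstern stable set. We show that with multi-unit demands these markets contain the stable-set theory of all rational TU-games. For every $m$-player game with rational worths and a non-empty imputation set, we construct a market with demands at most $2m+2$ whose stable sets are in one-to-one correspondence with those of the game. We also show (i) that with demands at most two the number of stable sets can be any non-negative integer, zero included; and (ii) that with demands at most four and rational valuations the existence of a stable set is undecidable, and in fact $\Sigma^1_1$-complete. In every market that we construct, the core is a segment and coincides with the set of competitive utilities.

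*Journal of Economic Literature* Classification Numbers: C71; C78.

*Keywords:* Matching; Assignment Game; Multi-unit Demands; Stable Set; Competitive Equilibrium.

## 1 Introduction

We study von Neumann–Morgenstern stable sets of markets with indivisible goods. Each seller owns a single object. Each buyer may acquire several objects, up to a fixed number, and values a bundle by adding the values of its elements. Money is transferable. If we read firms for buyers and workers for sellers, this is a job market with quotas. It lies in the intersection of the standard multi-unit extensions of Shapley and Shubik (1972)'s assignment game.

A recurring question about those extensions is how much of the one-to-one theory they retain. Jaume, Massó, and Neme (2012) answer it for competitive equilibria: in a general many-to-many model, equilibria exist and their prices form a lattice. They close by asking about cooperative solutions. Massó and Neme (2014) take up the core and set-wise stability. We take up the original cooperative solution, that of von Neumann and Morgenstern (1944). A stable set is a set of imputations none of which dominates another, and which together dominate all the remaining imputations.

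For one-to-one markets, Núñez and Rafels (2013) proved that a stable set always exists, confirming a proposal in Shubik (1984). Their stable set is a finite union of polytopes. Many-to-one markets are the natural place to look for an extension. There, unlike in many-to-many markets, the core still coincides with the set of competitive utilities and is still a lattice (Sotomayor, 2002). The main questions are then the following: (i) does a stable set always exist? (ii) if not, can we recognize the markets that have one? and (iii) what restrictions does the market impose on its stable sets?

We show that the answer to the first question is negative as soon as buyers may want two units. With demands at most two, the stable sets of a market can be matched one-to-one with those of any finite directed graph without loops (Corollary 1). The answer to the second question is negative as well. With demands at most four, no algorithm decides existence, and the problem is complete for the class $\Sigma^1_1$ (Theorem 3). As for the third question, the stable sets of every rational TU-game with a non-empty imputation set are reproduced exactly by a many-to-one market (Theorem 2). All three results follow from one representation theorem (Theorem 1). In the markets that it produces, the equilibrium prices are simply the uniform prices in an interval. Thus, the competitive equilibria and the core can be as simple as one could wish while the stable sets are as complicated as those of an arbitrary rational game.

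Several papers have exhibited complicated stable sets outside assignment markets. Shapley (1959) found a game with a stable set that contains an arbitrary closed component. Lucas (1969) found a game without stable sets, and Shapley and Shubik (1969) turned it into a market game with specially designed utility functions. Deng and Papadimitriou (1994) pointed out that existence was not even known to be decidable. Theorem 3 shows that it is undecidable within one of the most regular classes of games in the literature. We borrow one idea from Lucas: an infinite chain of dominations may converge to an imputation that no longer dominates, because the gain of one player vanishes in the limit. He uses it for a cycle of length three. We use it to carry a whole dominance relation.

The paper is organized as follows. Section 2 defines the model and compares it with related ones. Section 3 states the representation theorem, and Section 4 gives the construction behind it. Section 5 derives the consequences for stable sets, and Section 6 concludes. Appendix 1 contains the omitted proofs, and Appendix 2 the upper bound on the complexity of existence.

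## 2 Preliminaries and Related Models

A *market* $M=(B,S,v,d)$ consists of disjoint finite sets of *buyers* $B$ and *sellers* $S$, a valuation $v_{ik}\ge 0$ for each $(i,k)\in B\times S$, and a positive integer *demand* $d_i$ for each $i\in B$. Each seller owns one object and has reservation price zero. An *assignment* gives each object to at most one buyer, and at most $d_i$ objects to buyer $i$. The *worth* $\nu(C)$ of a coalition $C\subseteq B\cup S$ is the largest total valuation of an assignment among its members.

A price vector $p\in\mathbb R^S_+$ is an *equilibrium price vector* if some assignment gives every buyer a bundle that maximizes his net valuation at $p$ and leaves unsold only objects of price zero. The resulting payoffs are *competitive utilities*. It is well known that they belong to the core.

In a TU-game $(N,\nu)$, an *imputation* is a vector $x\in\mathbb R^N$ with $x(N)=\nu(N)$ and $x_i\ge\nu(\{i\})$ for all $i$. Here $x(C)=\sum_{i\in C}x_i$. An imputation $y$ *dominates* $x$ if there is a non-empty coalition $C$ with $y(C)\le\nu(C)$ and $y_i>x_i$ for all $i\in C$. We will also consider other sets $X$ endowed with a dominance relation. For $Y\subseteq X$, let $\operatorname{Dom}Y$ be the set of points dominated by some point of $Y$.

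**Definition 1** A set $V\subseteq X$ is *stable* if $V=X\setminus\operatorname{Dom}V$.

We call a map *piecewise affine* if its coordinates are obtained from affine functions by finitely many maxima and minima. If its domain is given as a disjoint union of polytopes, we require this on each of them.

**Definition 2** We say that $X$ *reproduces* $X'$ if there is a piecewise affine map $\varphi:X'\to X$ such that $V\mapsto\varphi^{-1}(V)$ is a bijection from the stable sets of $X$ onto those of $X'$.

This relation is transitive. When we apply it to a game or a market, we mean its set of imputations. We will use three elementary reductions, in which subsets inherit the dominance relation.

**Lemma 1** *In each of the following cases, $X$ reproduces $X'$.*

(L1.1) *$Y\subseteq X'\subseteq X$, no point of $X$ dominates a point of $Y$, and $X\setminus X'\subseteq\operatorname{Dom}Y$.*

(L1.2) *$X'\subseteq X$, and the points outside $X'$ dominate nothing.*

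(L1.3) *There is a map $\pi:X\to X'$, with a piecewise affine right inverse, such that $y$ dominates $x$ if and only if $\pi(y)$ dominates $\pi(x)$.*

**Proof** In the first case every stable set of $X$ or of $X'$ contains $Y$, so both have the same stable sets. In the second, the stable sets of $X$ are the sets $X\setminus\operatorname{Dom}V'$ with $V'$ stable in $X'$. In the third, points with the same image have the same dominators, so the stable sets of $X$ are the preimages under $\pi$ of those of $X'$. ■

Our markets are the instance of Jaume, Massó, and Neme (2012) in which each seller owns one unit of a good of his own. They are also instances of the multiple-partners game (Sotomayor, 1999), of the transportation game (Sánchez-Soriano, López, and García-Jurado, 2001), and of Kelso and Crawford (1982)'s job market with gross substitutes. Atay, Núñez, and Solymosi (2024) study exactly our model, and show that its bargaining set may differ from the core.

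Stable sets have also been studied on other domains. Ehlers (2007) considers matchings without transfers. Karmokar and Mishra (2026) consider job-market outcomes that specify a matching, possibly an inefficient one, together with payoffs, and they give an example without stable sets on that domain. We use the classical domain of imputations, as Núñez and Rafels (2013) do.

## 3 The Representation Theorem

In this section we describe the dominance relations that markets can reproduce. For vectors, $x\ll y$ means that $x_j<y_j$ for every $j$.

**Definition 3** A *polyhedral system* consists of finitely many non-empty rational polytopes, called *cells* and regarded as disjoint, and finitely many *rules*. A rule $\rho=(P,P',F,G)$ consists of a *source* cell $P$, a *target* cell $P'\ne P$, and rational affine maps $F:P\to\mathbb R^r$ and $G:P'\to\mathbb R^r$, with $F$ injective. The point $y\in P$ *dominates* $x\in P'$ through $\rho$ if $F(y)\ll G(x)$. The *order* of the system is the largest $r$ that occurs.

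We admit $r=0$. In that case the source is a single point, and it dominates the whole target. A system without rules has order zero.

**Theorem 1** *Every polyhedral system of order $r$ is reproduced by a market with rational valuations and demands at most $r+2$. The market can be computed from the system. Its equilibrium price vectors are the vectors $(p,\dots,p)$ with $p\in[0,24]$, and its core is the segment of competitive utilities.*

The number 24 is only a convenient unit. We prove Theorem 1 in the next section, by passing through two intermediate models.

## 4 The Construction

### 4.1 Networks

The market will be divided into blocks. Every imputation that is not dominated by a competitive one gives all the buyers of a block the same per-unit gain, so that each block behaves as one real variable. A buyer who also values objects in other blocks creates a relation among these variables.

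**Definition 4** A *network* consists of a finite set $A$ of variables, finitely many *constraints*, and finitely many *links*. A constraint has one of the forms

(N1) $u_a\ge\min\{u_k,u_l\}$,

(N2) $u_a\ge\frac12(u_k+u_l)-c$,

where $a,k,l\in A$ need not be distinct. A link is a triple $(a,T,c)$ with $a\in A$ and $\emptyset\ne T\subseteq A\setminus\{a\}$, and its *size* is $|T|$. All the *costs* $c$ are rational numbers in $[0,24]$. A *state* is a vector $u\in[0,24]^A$ that satisfies the constraints and
$$\max_{a}u_a\le 2\min_a u_a. \tag{1}$$
The state $y$ *dominates* $x$ through $(a,T,c)$ if, for some non-empty $T'\subseteq T$,
$$y_a>x_a,\qquad y_k<x_k\ \text{ for all }k\in T',\qquad |T|\,y_a\le\sum_{k\in T'}(y_k-c). \tag{2}$$

**Proposition 1** *Let $D\ge2$. Every network whose links have size at most $D$ is reproduced by a market with demands at most $D$. This market has rational valuations, and its equilibrium prices and core are as stated in Theorem 1.*

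**Proof** See Appendix 1. ■

### 4.2 Programs

The constraints of a network have slope at most one, and they hold at every constant vector. So they can neither fix the value of a variable nor amplify a difference. The next proposition obtains both operations from domination itself. The price is that one extra variable, the *level*, must take part in every domination.

**Definition 5** A *program* of *width* $n\ge1$ consists of a finite set $E$ of variables with a distinguished element $e$, finitely many *conditions*, and finitely many *links*. A condition has one of the forms

(P1) $\xi_a\ge\min\{\xi_k,\xi_l\}$,

(P2) $\xi_a\ge\frac12(\xi_k+\xi_l)-c$, with $c\in[0,1]$ rational,

(P3) $\xi_a\ge\min\{1,2\xi_k\}$,

where $a,k,l\in E\cup\{0\}$ and $\xi_0=0$. A link is a triple $(f,Z,\sigma)$ with $f\in E$, $Z\subseteq E\setminus\{f\}$, $|Z|=n$, and $\sigma\in[0,n]$ rational. A *position* is a pair $(\xi,\varepsilon)$ in which $\xi\in[0,1]^E$ satisfies the conditions and the *level* $\varepsilon$ satisfies $-n\le\varepsilon\le\xi_e$. The position $(\xi',\varepsilon')$ *dominates* $(\xi,\varepsilon)$ through $(f,Z,\sigma)$ if $\xi'_f>\xi_f$, $\xi'_Z\ll\xi_Z$, $\varepsilon'<\varepsilon$, and
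$$(n+1)\,\xi'_f\le\sum_{z\in Z}\xi'_z+\varepsilon'-\sigma. \tag{3}$$

**Proposition 2** *Every program of width $n$ is reproduced by a network whose links have size at most $n+1$.*

**Proof** See Appendix 1. ■

### 4.3 Proof of the Representation Theorem

Domination in a program has no cycles, because the dominating position always has a lower level. A polyhedral system may have cycles. To bridge the gap we make one copy of each point at every level $\varepsilon\in(0,1]$. A copy of $y$ dominates the copies of $x$ at all higher levels whenever $y$ dominates $x$. Since there is no lowest positive level, a stable set must select the same points at all levels, and these points form a stable set of the system. The limit copies at level zero do no harm, because the gain of one buyer vanishes there.

**Proposition 3** *Every polyhedral system of order $r$ is reproduced by a program of width $r+1$.*

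**Proof** See Appendix 1. ■

**Proof of Theorem 1** Apply Propositions 3, 2, and 1 in this order, with $n=r+1$ and $D=r+2$. The three constructions are algorithmic. ■

## 5 Structure of the Collection of Stable Sets

### 5.1 Demands at Most Two

A finite directed graph without loops is a polyhedral system of order zero, with one cell for each vertex and one rule for each arc.

**Corollary 1** *Every finite directed graph without loops is reproduced by a market with demands at most two. In particular, for every integer $q\ge0$ there is a market with demands at most two that has exactly $q$ stable sets.*

**Proof** Apply Theorem 1. A directed cycle of length three has no stable set. The complete directed graph on $q\ge1$ vertices has exactly $q$, namely its singletons. ■

By Núñez and Rafels (2013), the bound two cannot be lowered when $q=0$.

### 5.2 Arbitrary Games

Stable sets of games and of polyhedral systems are closed, since $\operatorname{Dom}V$ is always relatively open. This allows us to copy them from one cell to another.

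Let $Q\subseteq\mathbb R^m$ be a cell, and let $h_j:P_j\to\mathbb R^m$ be finitely many injective rational affine maps defined on cells. We allow $P_j=Q$. Let $L$ be an integer larger than the absolute value of every coordinate of the points of $Q$ and of the sets $h_j(P_j)$. To *attach a box cell* for these data means to add the cell $\mathcal B=[-L,L]^m\times[-L,L]^m$ and the following rules:

- $y\in P_j$ dominates $(\alpha,\beta)\in\mathcal B$ if $\alpha\ll h_j(y)\ll\beta$;
- $(\alpha,\beta)\in\mathcal B$ dominates $x\in Q$ if $\alpha\ll x\ll\beta$.

These are rules with $r=2m$. The first has $F=(h_j(y),-h_j(y))$ and $G=(\beta,-\alpha)$. The second has $F=(\alpha,-\beta)$ and $G=(x,-x)$. No other rule will involve $\mathcal B$.

**Lemma 2** *Let $K$ meet every $P_j$ in a closed set, and assume that $K\cap\mathcal B=\mathcal B\setminus\operatorname{Dom}K$. Then the points of $Q$ that are not dominated by $K\cap\mathcal B$ are those of $Q\cap\bigcup_jh_j(K\cap P_j)$.*

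**Proof** The set $K\cap\mathcal B$ consists of the open boxes that miss the compact set $\bigcup_jh_j(K\cap P_j)$. A point of $Q$ lies in one of these boxes if and only if it is outside that set. ■

Suppose that all the rules with target $Q$ come from box cells. By Lemma 2, stability on $Q$ says that $K\cap Q$ is the intersection of $Q$ with the corresponding unions. The part of $K$ in each box cell is determined by the rest of $K$. Hence we can impose equations among closed sets, built from affine images, unions, and intersections.

**Theorem 2** *Every $m$-player TU-game with rational worths and a non-empty set of imputations is reproduced by a market with demands at most $2m+2$. The core of this market is the segment of its competitive utilities.*

**Proof** Let $(N,\nu)$ be the game, and take its set of imputations $I$ as a cell. For each non-empty $C\subseteq N$ such that $I_C=\{y\in I\mid y(C)\le\nu(C)\}$ is non-empty, take a copy of $I_C$ as another cell. Attach a box cell which imposes that $K\cap I_C$ is the copy of $\{y\in K\cap I\mid y(C)\le\nu(C)\}$. Add a rule from $I_C$ to $I$ with
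$$F(y)=(-y_C,\,y),\qquad G(x)=(-x_C,\,L,\dots,L),$$
where $L$ exceeds all the coordinates of all imputations. Through this rule, $y$ dominates $x$ if and only if $y_C\gg x_C$.

If $K$ is stable in this system, then $K\cap I$ is stable in the game. Conversely, a stable set of the game is closed, so it extends in exactly one way to a stable set of the system. The system has order at most $2m$, and Theorem 1 applies. ■

### 5.3 The Existence Problem

We first observe that uniqueness does not make a stable set simple.

**Corollary 2** *There is a market with demands at most four that has exactly one stable set, and this set is not a finite union of polytopes.*

**Proof** Take the cells $\{1\}$ and $[0,1]$, and let $\Gamma$ be the part of $K$ in the second. With one box cell, impose
$$\Gamma=\{1\}\cup\tfrac12\Gamma. \tag{4}$$
A closed solution contains $0$ and all the numbers $2^{-a}$, $a=0,1,\dots$. It contains nothing else, because any positive element other than $1$ can be doubled within $\Gamma$. So the system, which has order two, has a unique stable set, and $\Gamma$ has infinitely many isolated points. The preimage of a finite union of polytopes under a piecewise affine map on $[0,1]$ cannot have this property. ■

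A problem is in $\Sigma^1_1$ if it can be stated as the existence of a set of integers that satisfies an arithmetical condition. A $\Sigma^1_1$-complete problem is undecidable, and neither it nor its complement is recursively enumerable. We use the following result.

**Recurring Tiling Theorem** (Harel, 1985 and 1986) *The following problem is $\Sigma^1_1$-complete. Given a finite set $\Theta$, two relations $R_1,R_2\subseteq\Theta\times\Theta$, and $\theta_0\in\Theta$, decide whether there is a map $\tau:\mathbb Z_+^2\to\Theta$ such that*
$$(\tau(a,b),\tau(a+1,b))\in R_1\quad\text{and}\quad(\tau(a,b),\tau(a,b+1))\in R_2$$
*for all $(a,b)$, and $\tau(a,0)=\theta_0$ for infinitely many $a$.*

**Theorem 3** *Deciding whether a market with rational valuations and demands at most four has a stable set is $\Sigma^1_1$-complete. This remains true for markets whose core is a segment.*

**Proof** Appendix 2 shows that the problem is in $\Sigma^1_1$. By Theorem 1, it suffices to compute from each tiling problem a polyhedral system of order two that has a stable set if and only if the tiling exists.

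We use several copies of $[0,1]$ as cells, and we name the part of $K$ in each of them. With box cells, we impose (4) and the equations
$$T_\theta=T_\theta\cap\bigcup_{(\theta,\theta')\in R_1}2T_{\theta'}\cap\bigcup_{(\theta,\theta')\in R_2}3T_{\theta'}\qquad(\theta\in\Theta), \tag{5}$$
$$U=T_{\theta_0}\cap\Gamma,\qquad O_{\theta\theta'}=T_\theta\cap T_{\theta'}\quad(\theta\ne\theta').$$
We add one more copy of $[0,1]$, whose part of $K$ we call $J$, and four one-point cells $c_0,c_1,c_2,c_3$. The remaining rules are the following:

- a point $p$ in the cell of $U$ dominates a point $t$ in the cell of $J$ if $0<p<t$;
- every positive point in the cell of $J$ or of any $O_{\theta\theta'}$ dominates $c_0$;
- $c_0$ dominates $c_1$, $c_1$ dominates $c_2$, $c_2$ dominates $c_3$, and $c_3$ dominates $c_1$.

The first rule has $F=(p,-p)$ and $G=(t,0)$. Those of the second kind have $F=-p$ and $G=0$.

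Stability on $\{c_1,c_2,c_3\}$ can be achieved if and only if $c_0\in K$. In turn, $c_0\in K$ if and only if $J$ and the sets $O_{\theta\theta'}$ have no positive elements. Therefore a stable set exists if and only if there are closed sets $T_\theta\subseteq[0,1]$ such that

(a) equations (5) hold;

(b) no positive number belongs to two of the sets; and

(c) $T_{\theta_0}$ contains infinitely many of the numbers $2^{-a}$.

Assume that such sets exist, and fix $2^{-a_0}\in T_{\theta_0}$. By (a), each number $2^{-a_0-a}3^{-b}$ lies in some $T_\theta$. By (b), this $\theta$ is unique; call it $\tau(a,b)$. Then (a) and (b) give the two compatibility requirements, and (c) gives recurrence.

Conversely, given a tiling $\tau$, let $T_\theta$ be the closure of $\{2^{-a}3^{-b}\mid\tau(a,b)=\theta\}$. The only point that closure can add is $0$, and it is added exactly when $\theta$ occurs infinitely often. In that case some $R_1$-successor and some $R_2$-successor of $\theta$ occur infinitely often too. Hence (a), (b), and (c) hold. ■

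## 6 Concluding Remarks

We finish with three remarks. First, the TU-game does not change if we exchange the names of the two sides. The conclusions about stable sets therefore hold also when buyers want one unit and each seller owns several identical units. The examples and the lower bound in Theorem 3 apply to every model that contains ours, including the four mentioned in Section 2.

Second, our markets are large and have many optimal assignments. We do not claim that stable sets fail to exist for generic valuations, or in markets with few agents.

Finally, we do not know whether the bound four in Theorem 3 can be lowered to two or three. Our construction also uses many multi-unit buyers. We leave open whether a stable set always exists when only one agent can trade more than one unit.

## Appendix 1: Omitted Proofs

### Proof of Proposition 1

A *connection* $(a,d,T,c)$ consists of a variable $a$, a positive integer $d\le D$, a list $T$ of at most $d$ variables different from $a$, and a cost $c$. Its *inequalities* are
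$$d\,u_a\ge\sum_{k\in T'}(u_k-c),$$
one for each non-empty sublist $T'$ of $T$. Domination through a connection is defined by (2), with $d$ in place of $|T|$. If $y$ dominates $x$ by means of $T'$, then $x$ violates the inequality of $T'$. We call $(a,1,(k),0)$ the *order connection* $u_a\ge u_k$.

We enlarge $A$ to a set $A^+$ and define connections as follows.

(i) Each link $(a,T,c)$ gives the connection $(a,|T|,T,c)$.

(ii) Add a variable $\mathrm{top}$, with order connections $u_{\mathrm{top}}\ge u_a$ for all $a\in A$. For each constraint (N2), add new variables $k',l',o$, the order connections $u_{k'}\ge u_k$ and $u_{l'}\ge u_l$, and the *averaging connection* $(o,2,(k',l'),c)$. Replace the constraint by $u_a\ge\min\{u_o,u_{\mathrm{top}}\}$.

(iii) For each constraint (N1), including those just created, add a new variable $\mu$, the order connections $u_a\ge u_\mu$, $u_k\ge u_\mu$, and $u_l\ge u_\mu$, and the *minimum connection* $(\mu,2,(k,l),0)$.

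(iv) Add variables $\mathrm{lo}$ and $\mathrm{hi}$, with order connections $u_{\mathrm{lo}}\le u_a\le u_{\mathrm{hi}}$ for every other variable $a$, and the *range connection* $(\mathrm{lo},2,(\mathrm{hi}),0)$.

The market has one *block* of agents for each variable in $A^+$. For each connection $(a,d,T,c)$, place a new buyer with demand $d$ in block $a$, and a new seller in block $k$ for each entry $k$ of $T$. This buyer values the objects of these sellers at $24-c$. Then add to each block at least $D$ buyers with demand one, and further sellers, so that its total demand equals its number of sellers. Every buyer values at $24$ all the objects of his own block. All other valuations are zero. Thus $\nu(B\cup S)=24|S|$.

For $u\in[0,24]^{A^+}$, consider the imputation that gives $d_iu_a$ to each buyer $i$ of block $a$, and $24-u_a$ to each seller of block $a$. We identify it with $u$, and we call the set of these imputations the *cube*. Let $\Delta$ be the set of constant vectors in the cube. These are the competitive utilities at the uniform prices in $[0,24]$. They are in the core, so no imputation dominates them.

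CLAIM 1 *Every imputation outside the cube is dominated by an element of $\Delta$.*

PROOF OF CLAIM 1 Let $x$ be an imputation that is not dominated by $\Delta$. Set $\lambda_i=x_i/d_i\ge0$ for buyers and $\lambda_k=24-x_k\le24$ for sellers. Fix a block with $q$ sellers. For $t\in\mathbb R$, let $\beta(t)$ be the total demand of its buyers with $\lambda_i<t$, and let $\gamma(t)$ be the number of its sellers with $\lambda_k>t$. Summing over the block,
$$\sum_id_i\lambda_i-\sum_k\lambda_k=\int_{\mathbb R}\big(q-\beta(t)-\gamma(t)\big)\,dt. \tag{6}$$

Suppose that $\beta(t)$ and $\gamma(t)$ are both positive, so that $0<t<24$. Any buyer with $\lambda_i<t$ has $d_i>\gamma(t)$. Otherwise the constant vector $t$ would dominate $x$ through this buyer and $d_i$ sellers of the block. Hence $\gamma(t)\le D-1$, and no buyer with demand one is counted in $\beta(t)$. It follows that $\beta(t)+\gamma(t)\le(q-D)+(D-1)<q$.

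So the integrand in (6) is non-negative, and it vanishes only if one of $\beta(t),\gamma(t)$ is $q$ and the other is $0$. By efficiency, the left sides of (6) add up to zero over all blocks. Therefore the integrand vanishes almost everywhere in every block. This means that all the $\lambda$'s of a block are equal, and their common value lies in $[0,24]$. ◊

CLAIM 2 *Within the cube, domination in the market coincides with domination through connections.*

PROOF OF CLAIM 2 Condition (2) says exactly that $y$ dominates $x$ through the buyer of the connection and its sellers in $T'$. Conversely, let $y$ dominate $x$ through $C$, and take an optimal assignment of $C$ that uses only positive valuations. Partition $C$ into groups, each formed by a buyer and the sellers assigned to him, or by one unassigned seller. Some group receives at $y$ no more than the value that it creates. It receives a positive amount, so it contains a buyer and at least one seller. A buyer and a seller of the same block cannot both gain within the cube. Hence all the sellers of the group belong to the connection of that buyer, and (2) holds. ◊

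Let $Z$ be the set of vectors in the cube that satisfy all the order connections and have $u_\mu=\min\{u_k,u_l\}$ for all the minimum connections. A vector that violates an order connection is dominated by a constant vector. So is a vector with $u_\mu<\min\{u_k,u_l\}$. By Claim 1 and (L1.1), the market reproduces $Z$.

Within $Z$ there is no domination through the full list of a minimum connection, since a minimum cannot rise while both of its arguments fall. Let $W$ be the set of $u\in Z$ with $u_{\mathrm{hi}}\le2u_{\mathrm{lo}}$ and with $u_o\ge\frac12(u_{k'}+u_{l'})-c$ for all the averaging connections. At a point of $W$, every inequality of the form $2u_a\ge u_k-c$ holds. Consequently, a point of $Z$ can dominate a point of $W$ only through a connection of type (i).

Let $W_0$ be the set of points of $W$ that are constant on $A$. They satisfy the inequalities of type (i), so they are undominated in $Z$.

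CLAIM 3 *$Z\setminus W\subseteq\operatorname{Dom}W_0$.*

PROOF OF CLAIM 3 Let $x\in Z\setminus W$. If $x_{\mathrm{hi}}>2x_{\mathrm{lo}}$, choose $t$ strictly between $x_{\mathrm{lo}}$ and $x_{\mathrm{hi}}/2$. Set $y_{\mathrm{hi}}=2t$ and all other coordinates equal to $t$. Then $y\in W_0$ dominates $x$ through the range connection.

Otherwise, $x_o<\frac12(x_{k'}+x_{l'})-c$ for some averaging connection, and all the coordinates of $x$ are positive. For $\delta>0$, set
$$y_{k'}=(1-\delta)x_{k'},\qquad y_{l'}=(1-\delta)x_{l'},\qquad y_o=\tfrac12(y_{k'}+y_{l'})-c.$$
For small $\delta$ we have $y_o>x_o$, and the three numbers lie between $(1-\delta)x_{\mathrm{lo}}$ and $(1-\delta)x_{\mathrm{hi}}$. Let $y_{\mathrm{hi}}$ be the largest of them, and give all the remaining variables, including $\mathrm{top}$, the smallest. Then $y\in W_0$, and $y$ dominates $x$ through that averaging connection. ◊

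By (L1.1), $Z$ reproduces $W$. The restriction to $A$ of a point of $W$ is a state. For (N2), observe that both $u_o$ and $u_{\mathrm{top}}$ are at least $\frac12(u_k+u_l)-c$. Conversely, a state $u$ extends to a point of $W$ by setting
$$u_{\mathrm{lo}}=\min_Au,\quad u_{\mathrm{hi}}=u_{\mathrm{top}}=\max_Au,\quad u_{k'}=u_k,\quad u_{l'}=u_l,\quad u_o=\max\{\tfrac12(u_k+u_l)-c,\ u_{\mathrm{lo}}\},$$
and giving each $u_\mu$ its prescribed value. Domination within $W$ is domination through links. By (L1.3), $W$ reproduces the network.

Finally, the core is undominated, so it is contained in $Z$. Consider the buyer of the range connection, the seller of that connection, and one seller of block $\mathrm{lo}$. Their worth is $48$, and their core inequality reads $u_{\mathrm{lo}}\ge u_{\mathrm{hi}}$. Hence the core is $\Delta$. Competitive utilities are in the core and each seller's utility equals his price, so the equilibrium prices are exactly the uniform prices in $[0,24]$. ■

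### Proof of Proposition 2

Let $\eta=1/(n+1)$. When no confusion can arise, we denote the value of a variable by its name.

The network has six variables $b,w,g,h,j,s$ and a set of *working variables*. The latter are the elements of $E$, together with a new pair $(i,o)$ for each condition (P3). The symbol $0$ of the program is represented by $b$. The constraints are
$$g\ge b,\qquad b\ge\min\{g,h\},\qquad h\ge\tfrac12(w+j),\qquad s\ge w-9,\qquad e\ge w-11,$$
together with the following:

- $a\ge b$ and $b\ge a-\eta$, for every working variable $a$;
- each condition (P1), and each condition (P2) with $\eta c$ in place of $c$;
- for each condition (P3), with its variables $a,k$ and its pair $(i,o)$,
$$i\ge k,\qquad i\ge\tfrac12(o+b),\qquad a\ge\min\{o,s\}.$$

All of these are of type (N1) or (N2). By (1), every state has $j\ge w/2$, and hence $h\ge3w/4$. Thus
$$g>b\ \Longrightarrow\ w\le\tfrac43b. \tag{7}$$

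There are four kinds of links:

- the *upper link* $(g,\{b,w\},2)$;
- the *lower link* $(b,\{w\},7)$;
- a *doubling link* $(o,\{i,w\},4)$ for each pair $(i,o)$;
- a *program link* $(f,Z\cup\{w\},\eta(11+\eta\sigma))$ for each link $(f,Z,\sigma)$ of the program.

In this network only $T'=T$ matters in (2). For links of size two, this follows from (1). For a program link the cost $c$ exceeds $\eta$, so that $z-c<b$ for $z\in Z$, while $w-c<2b$. Any proper non-empty $T'$ therefore has $\sum_{k\in T'}(u_k-c)<(n+1)b\le(n+1)f$.

Call a link $(a,T,c)$ *effective* at $u$ if $|T|u_a\le\sum_{k\in T}(u_k-c)$, and *tight* if equality holds. If $y$ dominates $x$ through a link, then the link is effective at $y$, and it is effective but not tight at $x$. The upper link is effective if and only if $2g\le b+w-4$, and the lower link if and only if $w\ge b+7$. Since working variables lie in $[b,b+\eta]$, we also have:
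$$\text{a doubling link is effective only if } w>b+7; \tag{8}$$
$$\text{a program link is effective only if } w\ge b+11-n\eta>b+10. \tag{9}$$

Let $X_0$ be the set of states. In three rounds we define a set $Y_t\subseteq X_{t-1}$ that is undominated in $X_{t-1}$, and we put $X_t=X_{t-1}\setminus\operatorname{Dom}Y_t$. By (L1.1), $X_0$ reproduces $X_3$.

*Round 1.* Let $Y_1$ consist of the vectors in $[0,24]^A$ with
$$g>b,\qquad w=2g-b+4\le\tfrac43b,\qquad j=2b-w,$$
and all other variables equal to $b$. They are states, because $j\ge w/2$ and $w-b\le w/4\le6$. At these states the upper link is tight and no other link is effective. So they are undominated.

Suppose that a state $y$ dominates $x$ through the upper link. Then $y_g>x_g\ge x_b>y_b$, so $y_w\le\frac43y_b$ by (7). The element of $Y_1$ with the same $b$ and $g$ as $y$ has $w\le y_w$, and so it dominates $x$ too. Hence no domination through the upper link remains in $X_1$. Moreover, $y_b<y_g\le\frac76y_b-2$, which gives $x_b>y_b>12$. Therefore
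$$\text{no state with } b\le12\text{ is dominated through the upper link.} \tag{10}$$

Now let $x$ have $x_w\ge x_b+7$ and $x_b>12$. Since $x_b\le17$, we have $x_w>\frac43x_b$, and (7) gives $x_g=x_b$. For $t$ slightly below $x_b$, the element of $Y_1$ with $(b,g,w)=(t,\frac76t-2,\frac43t)$ dominates $x$. Thus
$$\text{in } X_1,\qquad w\ge b+7\ \Longrightarrow\ b\le12. \tag{11}$$

*Round 2.* Let $Y_2$ consist of the vectors with $7\le b\le12$, $w=h=j=b+7$, and all other variables equal to $b$. They are states. They are undominated by (8), (9), and (10), and because the lower link is tight at them.

Suppose that $y\in X_1$ dominates $x$ through the lower link. By (1) and (11), $7\le y_b\le12$, and the element of $Y_2$ with the same $b$ dominates $x$ too. Hence no domination through the lower link remains in $X_2$. Also,
$$\text{no state with } b=12\text{ is dominated through the lower link by an element of } X_1. \tag{12}$$

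If $x_w>x_b+7$ and $x_b<12$, then $x_b>7$ by (1), and the element of $Y_2$ with $b$ slightly above $x_b$ dominates $x$. Together with (11), this gives
$$\text{in } X_2,\qquad w>b+7\ \Longrightarrow\ b=12. \tag{13}$$
For states with $b=12$, write $\hat a=(a-12)/\eta\in[0,1]$ for each working variable $a$. The constraints imply $\hat o\le\min\{1,2\hat\imath\}$ for every pair.

*Round 3.* Let $Y_3$ consist of the vectors obtained as follows. Choose one pair $(i,o)$ and values $\hat\imath,\hat o\in[0,1]$ with $\hat o\le2\hat\imath$. Set $w=h=j=2o-i+8$, and set all other variables equal to $12$. Since $19\le w\le21$, these vectors are states.

By (10) and (12), they belong to $X_2$ and are not dominated in $X_2$ through the upper or the lower link. The chosen doubling link is tight at them. To dominate them through any other link, a state would need a working variable below $12$. This is impossible in $X_2$, by (8), (9), and (13). So $Y_3$ is undominated in $X_2$.

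Suppose that $y\in X_2$ dominates $x$ through a doubling link. Then $y_b=12$, and the element of $Y_3$ with the same $i$ and $o$ dominates $x$ too. Hence only program links can be used for domination within $X_3$.

A state with $b=12$ and $\hat o=\min\{1,2\hat\imath\}$ is not dominated through the link of $(i,o)$ by any element of $X_2$, because $\hat o$ cannot rise while $\hat\imath$ falls. On the other hand, consider a state with $b=12$, $w>22$, and $\hat o<\min\{1,2\hat\imath\}$. Choose $\gamma$ strictly between the two sides of this inequality. The state is dominated by the element of $Y_3$ with $(\hat\imath,\hat o)=(\gamma/2,\gamma)$.

*Conclusion.* Let $H$ be the set of states with
$$b=12,\qquad w\ge23-n\eta,\qquad \hat o=\min\{1,2\hat\imath\}\ \text{ for every pair.}$$
No program link is effective on $Y_1\cup Y_2\cup Y_3$, and no doubling link is effective on $Y_1\cup Y_2$. So (10), (12), and the previous paragraph give $H\subseteq X_3$. By (9), (13), and the previous paragraph, every element of $X_3$ at which a program link is effective belongs to $H$. By (L1.2), $X_3$ reproduces $H$.

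Map a state in $H$ to $(\xi,\varepsilon)$, where $\xi_a=\hat a$ for $a\in E$ and $\varepsilon=(w-23)/\eta$. In $H$ we have $s>13\ge o$ for every pair, so the constraints associated with a condition (P3) imply that condition. Also, $e\ge w-11$ says that $\varepsilon\le\xi_e$. Thus $(\xi,\varepsilon)$ is a position. Every position is obtained in this way: take $b=g=12$, $h=j=s=w$, and for each condition (P3) take $\hat\imath=\xi_k$ and $\hat o=\min\{1,2\xi_k\}$. A program link is effective if and only if (3) holds. By (L1.3), $H$ reproduces the program. ■

### Proof of Proposition 3

We start with a lemma that enlarges the set of available conditions.

LEMMA 3 *Let $\ell(\xi)=\sum_k\alpha_k\xi_k-\gamma$, where the $\alpha_k$ and $\gamma$ are non-negative rational numbers, and let $a\in E\cup\{0\}$ and $t\in E$. There are new variables and conditions of types (P1)–(P3) such that $\xi\in[0,1]^E$ can be extended to satisfy them if and only if*
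$$\xi_a\ge\min\{\xi_t,\ell(\xi)\}.$$
*The extension can be chosen piecewise affine.*

PROOF OF LEMMA 3 Choose a positive integer $q$ such that all the $q\alpha_k$ are integers, and a power of two $N\ge q$. Let
$$\ell'=\frac{q\ell+(N-q)\xi_a}{N}.$$
Then $\xi_a\ge\ell$ if and only if $\xi_a\ge\ell'$. For a large integer $m$, the function $2^{-m}\ell'$ is the average of $2^mN$ terms, each a variable or $0$, minus a constant in $[0,1]$. A binary tree of conditions (P2), with the constant subtracted at the root, produces a new variable whose least admissible value is $2^{-m}\max\{\ell',0\}$. A chain of $m$ conditions (P3) then produces a variable $k$ whose least admissible value is $\min\{1,\max\{\ell',0\}\}$. Add the condition $\xi_a\ge\min\{\xi_t,\xi_k\}$. To extend $\xi$, give every new variable its least admissible value. □

*Normalization.* Let $n=r+1$. In each rule, append to $F$ the coordinate $-\sum_jF_j$, and append to $G$ a constant larger than all its values. Pad the rule to length $n$ with coordinates $F_j=0$ and $G_j=1$. Then apply to $F$ and $G$ a common translation and a common positive scaling. None of this changes domination. We may thus assume that, for every rule $\rho$, the maps $F_\rho$ and $G_\rho$ take values in $(0,1]^n$, and that the coordinates of $F_\rho$ have a constant sum $\sigma_\rho>0$.

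Let $\rho$ have source $P$. The set
$$\{z\in\mathbb R^n\mid z\le F_\rho(p)\text{ for some }p\in P\}$$
is a rational polyhedron that contains $0$ and is closed under decreasing coordinates. So it is described by finitely many inequalities $\ell(z)\le0$, with each $\ell$ as in Lemma 3.

Let $\rho'$ have target $P$; note that $\rho'\ne\rho$. Since $F_\rho$ is injective, there is a rational affine map $H_{\rho\rho'}:\mathbb R^n\to\mathbb R^n$ with $H_{\rho\rho'}(F_\rho(p))=G_{\rho'}(p)$ for all $p\in P$. After adding a large multiple of $\sum_jz_j-\sigma_\rho$ to each coordinate, we may assume that each coordinate of $H_{\rho\rho'}$ is also as in Lemma 3.

*The program.* Besides $e$, each rule $\rho$ has variables $f_\rho$, $t_\rho$, and $z_\rho=(z_{\rho1},\dots,z_{\rho n})$, and it has the link $(f_\rho,z_\rho,\sigma_\rho)$. We again denote values by names. We impose $t_\rho\ge f_\rho$ and $t_\rho\ge\min\{1,2t_\rho\}$. Hence $t_\rho\in\{0,1\}$, and $f_\rho>0$ implies $t_\rho=1$. By Lemma 3, we can also impose that, whenever $t_\rho=1$ and $P$ is the source of $\rho$:

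(a) $f_\rho\ge e/(n+1)$;

(b) $z_\rho\le F_\rho(p)$ for some $p\in P$;

(c) $f_{\rho'}=0$ and $z_{\rho'}\ge\min\{1,H_{\rho\rho'}(z_\rho)\}$, coordinate by coordinate, for every rule $\rho'$ with target $P$.

When $t_\rho=0$ these conditions impose nothing. The auxiliary variables of Lemma 3 appear in no link. When we specify a position below, they take their least admissible values.

Call a position a *$\rho$-copy* if $f_\rho>0$ and (3) holds there for the link of $\rho$. Only $\rho$-copies can dominate through this link. At a $\rho$-copy of level $\varepsilon$, conditions (a) and (b) give
$$(n+1)f_\rho\ge e\ge\varepsilon\qquad\text{and}\qquad\sum_jz_{\rho j}\le\sigma_\rho.$$
Inequality (3) forces equality throughout. Therefore
$$\varepsilon\in(0,1],\qquad f_\rho=\frac{\varepsilon}{n+1},\qquad z_\rho=F_\rho(p)\ \text{ for a unique }p\in P. \tag{14}$$
We say that the position is a $\rho$-copy *of $p$*. By (c), it has $f_{\rho'}=0$ and $z_{\rho'}\ge G_{\rho'}(p)$ for every $\rho'$ with target $P$.

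For $p\in P$ and $\varepsilon\in(0,1]$, define the *canonical copy* $y(\rho,p,\varepsilon)$. It has level $\varepsilon$, the values (14), $e=\varepsilon$, $t_\rho=1$, and $z_{\rho'}=G_{\rho'}(p)$ for every $\rho'$ with target $P$. All its other variables $f$, $t$, and $z$ are zero. It is a position. By (14), every $\rho$-copy of $p$ at level $\varepsilon$ dominates, through the link of $\rho$, the same positions as $y(\rho,p,\varepsilon)$ does. The following two facts hold.

(F1) If $p'$ dominates $p$ through $\rho'$, then every $\rho'$-copy of $p'$ dominates every $\rho$-copy of $p$ of higher level.

(F2) The canonical copy $y(\rho,p,\varepsilon)$ has no dominators other than those given by (F1).

Fact (F1) follows from (14) and (c). For (F2), observe that (3) holds with equality at $y(\rho,p,\varepsilon)$ for the link of $\rho$, so that link cannot be used against it. The link of any other rule $\rho'$ whose target is not $P$ cannot be used either, because $z_{\rho'}=0$. For a rule $\rho'$ with target $P$, domination requires $F_{\rho'}(p')\ll G_{\rho'}(p)$ and a lower level.

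*From the program to the system.* Let $V$ be a stable set of the program. Let $K_\rho$ be the set of points that have a $\rho$-copy in $V$. Suppose that $p\in K_\rho$ has such a copy at level $\varepsilon$. By (F1) and (F2), every dominator of $y(\rho,p,\varepsilon')$ with $\varepsilon'\le\varepsilon$ dominates that copy as well. Hence
$$y(\rho,p,\varepsilon')\in V\quad\text{for all }\varepsilon'\in(0,\varepsilon]. \tag{15}$$

Let $K$ be the set of points of the system that are not dominated, through any rule $\rho'$, by a point of $K_{\rho'}$. Fix a rule $\rho$ with source $P$, and a point $p\in P$. If $p\in K$, then (F2) shows that $y(\rho,p,\varepsilon)\in V$ for every $\varepsilon\in(0,1]$. If $p\notin K$, then (F1) and (15) show that every $\rho$-copy of $p$ is dominated by an element of $V$. Thus $K_\rho=K\cap P$, and $K$ is a stable set of the system. Moreover,
$$V=\{\text{positions not dominated by any canonical copy of a point of }K\}. \tag{16}$$
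Indeed, those canonical copies belong to $V$, and by (14) they dominate everything that $V$ dominates.

*From the system to the program.* Let $K$ be a stable set of the system, and define $V$ by (16). A canonical copy is a copy only for its own rule, since its other variables $f$ are zero. By (F2) and the internal stability of $K$, the set $V$ contains all the canonical copies of points of $K$. By (F1) and the external stability of $K$, it contains no copy of a point outside $K$. So $V$ dominates exactly what the canonical copies of points of $K$ dominate, and $V$ is stable.

Finally, for a point $p$ in a cell $P$, let $\varphi(p)$ be the position with $\varepsilon=e=1$, with $z_{\rho'}=G_{\rho'}(p)$ for every $\rho'$ with target $P$, and with all other variables $f$, $t$, and $z$ equal to zero. This position is dominated by a canonical copy of a point of $K$ if and only if $p\in\operatorname{Dom}K$. Hence the set (16) satisfies $\varphi^{-1}(V)=K$. The map $\varphi$ is piecewise affine, and $V\mapsto\varphi^{-1}(V)$ is the required bijection. ■

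## Appendix 2: Existence Is in $\Sigma^1_1$

Fix a game with rational worths, and let $I$ be its polytope of imputations. Stable sets are closed. Every closed subset of $I$ can be written as
$$V_\alpha=I\setminus\bigcup_{Q\in\alpha}Q,$$
where $\alpha$ is a set of open boxes with rational corners, which we code as a set of integers. It suffices to show that the stability of $V_\alpha$ is an arithmetical property of $\alpha$ and the game.

By compactness, a rational polytope misses $V_\alpha$ if and only if it misses $V_{\alpha'}$ for some finite $\alpha'\subseteq\alpha$. The latter is decidable for each finite $\alpha'$. So the statement that a rational polytope misses $V_\alpha$ is arithmetical. The same holds for $V_\alpha\times V_\alpha$.

Internal stability says that, for every non-empty coalition $C$ and every integer $q\ge1$, the polytope
$$\{(y,x)\in I\times I\mid y(C)\le\nu(C),\ y_i\ge x_i+1/q\text{ for all }i\in C\}$$
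misses $V_\alpha\times V_\alpha$.

External stability is, again by compactness, equivalent to the following. For every closed rational box $Q'$ contained in a member of $\alpha$, there are finitely many pairs $(C,a)$, with $C$ a non-empty coalition and $a\in\mathbb Q^C$, such that

(i) the sets $\{x\mid x_C\ll a\}$ cover $Q'\cap I$; and

(ii) each polytope $\{y\in I\mid y(C)\le\nu(C),\ y_C\ge a\}$ meets $V_\alpha$.

Condition (i) is decidable and condition (ii) is arithmetical. Hence the existence of an $\alpha$ for which $V_\alpha$ is stable is a $\Sigma^1_1$ statement. ■
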